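# The distance to a random algebraic set of high codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the real zero set of $p$ independent Kostlan forms of fixed degree $d\ge2$ in $n+1$ variables, where $p/n\to\alpha\in(0,1)$. We prove that the distance from a fixed unit vector $u$ to $S$ converges in probability to an explicit constant, for every $\alpha<1$ if $d\in\{2,3\}$ and for $\alpha\le(2+\sqrt3)/4$ if $d\ge4$. Under the same assumptions, a polynomial-time method finds with high probability, and to any precision, a point of $S$ that is nearest to $u$ up to any fixed error. The new range is $\alpha>d/(2d-1)$, where the distance strictly exceeds the bound given by Gaussian comparison. Our main tool is a family of lower bounds of Parisi type, for which we give an elementary proof. For quadratic systems with $6-4\sqrt2<\alpha<1$, we also obtain the limit of the Lagrangian duality gap.

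**Résumé.** Nous déterminons la limite de la distance d'un vecteur unitaire fixé aux zéros réels de $p\sim\alpha n$ formes de Kostlan de degré fixé $d$ en $n+1$ variables, pour $0<\alpha<1$ si $d\in\{2,3\}$ et pour $0<\alpha\le(2+\sqrt3)/4$ si $d\ge4$. Sous ces hypothèses, un point presque optimal se calcule en temps polynomial avec grande probabilité.

**AMS Subject Classification.** 90C26, 90C46, 60G15, 82B44.

**Keywords and phrases:** distance, random polynomial systems, duality gap, replica symmetry breaking, location of zeros.

## 1. Introduction

An exclusion method locates the solutions of a polynomial system by discarding balls that contain none of them. The largest ball that can be discarded around a point $u$ has radius $\operatorname{dist}(u,S)$, where

$$S=\{x\in\mathbb R^{n+1}\mid F_i(x)=0,\ 1\le i\le p\}.$$

For quadratic equations, Ferrier [8] replaces the non-convex problem

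$$(\mathcal P)\qquad \operatorname{dist}(u,S)^2=\inf_{x\in S}\|x-u\|^2$$

by its dual

$$m(u)=\sup_{\lambda\in\mathbb R^p}\inf_x\{\|x-u\|^2+\langle\lambda,F(x)\rangle\}.$$

On some of his systems the dual gives the distance, and on others only a lower estimate. This raises three questions about a typical large system. What is the true distance? How much does the dual lose? Can a nearest point still be computed?

We take the $F_i$ to be independent *Kostlan forms* of fixed degree $d\ge2$, that is, centered Gaussian forms with $\mathbb E F_i(x)F_i(x')=\langle x,x'\rangle^d$. The unit vector $u$ is deterministic, $n\to\infty$ and $p/n\to\alpha$. "With high probability" means with probability tending to one. Our assumption is

**(H)** $\quad 0<\alpha<1$, and either $d\in\{2,3\}$ or $\alpha\le(2+\sqrt3)/4=0.933\ldots$

If $\alpha\le d/(2d-1)$, put $s_*=1-\alpha/d$. Otherwise put $\theta_0=\sqrt{d/((2d-1)\alpha)}$ and

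$$s_*=\frac{2d-2}{2d-1}\exp\left(-\int_{\theta_0}^1\frac{2(1-\alpha\theta^3)}{d+(d-2)\theta-(2d-1)\alpha\theta^2+\alpha\theta^3}\,\frac{d\theta}{\theta}\right).\tag{1.1}$$

**Theorem 1.1.** *Under (H), $\operatorname{dist}(u,S)^2\to1-s_*$ in probability. If $\alpha>d/(2d-1)$, this limit is strictly larger than $\alpha/d$.*

**Theorem 1.2.** *Assume (H) and fix $\varepsilon>0$. There is a randomized algorithm which, with high probability, produces a sequence converging to a point $x^*\in S$ with*
$$\|x^*-u\|^2\le\operatorname{dist}(u,S)^2+\varepsilon.$$
*It reaches precision $2^{-j}$ in $n^{O(1)}(1+j)$ real arithmetic operations, comparisons and square roots.*

The difficulty is to show that there is no closer solution. This follows from a bound in which a concave function plays the role of the Lagrange multiplier.

**Theorem 1.3.** *Let $\xi$ be a nonconstant polynomial with nonnegative coefficients. Let $G_1,\dots,G_p$ be independent centered Gaussian polynomials on $\mathbb R^n$ with covariance $\xi(\langle x,x'\rangle)$, where $p/n\to\alpha>0$. Let $A:[0,1]\to(0,\infty)$ be Lipschitz, concave and nonincreasing, and put*
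$$B(r)=1+\xi'(1)A(1)-\int_r^1A'\xi'.$$
*Then, for every $\varepsilon>0$, with high probability,*
$$\frac1n\min_{\|x\|=1}\|G(x)\|^2\ \ge\ \frac{\alpha\,\xi(0)}{B(0)}+\int_0^1\Big(\frac{\alpha\,\xi'}{B}-\frac1A\Big)-\varepsilon.\tag{1.2}$$

Exactness of the dual near $S$ is studied in [4, 5], and for a fixed number of random quadrics in [18]. When $p$ is proportional to $n$, the closest work is that of Montanari and Subag [11]. Their Proposition 3.2 implies the lower bound $\alpha/d$ for the squared distance. They also give an algorithm for approximate solutions, based on Subag's Hessian descent [16], which we use. For $\alpha\le d/(2d-1)$ these two results match, so that case is essentially theirs. For larger $\alpha$ they do not match. The algorithm is optimal among Lipschitz algorithms [13], but this leaves open whether closer solutions exist. We prove that under (H) they do not.

Functionals such as (1.2) come from the non-rigorous replica calculations of Fyodorov [9] and Urbani [17]. In their language, the range $\alpha>d/(2d-1)$ of Theorem 1.1 is a phase of full replica symmetry breaking. Guerra's interpolation [10] does not apply directly, because its remainder has no sign here. Following Mourrat [14], we examine the remainder only at a contact point with a test function. The use of a convexity property of the one-body term in non-convex models appears in [2]. Mourrat's argument rests on Panchenko's synchronization theorem [15], and hence on ultrametricity. We replace that input by two integrations by parts (Lemma 2.3), one of which is an analogue of a covariance estimate from stochastic localization [7].

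Section 2 proves Theorem 1.3, and Section 3 proves Theorems 1.1 and 1.2. Section 4 gives the duality gap in the quadratic case.

## 2. Lower bounds for the residual

In this section $G$ is as in Theorem 1.3, and $dx$ is the uniform probability measure on the unit sphere of $\mathbb R^n$. We use the following standard fact (apply [12, Lemma 2.1] to the homogeneous parts of $G$, in groups of at most $n$ equations).

**(D)** With high probability, $G/\sqrt n$ and its derivatives up to order three have operator norms bounded by a constant on the ball of radius 2. The same holds for $F/\sqrt n$.

### 2.1. Definitions and notations

A *scheme* is a pair of sequences, with $k\ge1$,
$$0<\zeta_1<\dots<\zeta_k<\zeta_{k+1}=1,\qquad 0=r_0\le r_1\le\dots\le r_k<r_{k+1}=1.$$
We write:

- $w_l=\zeta_{l+1}-\zeta_l$ for $1\le l\le k$, and $\eta=\max_l w_l$;
- $v_1=\xi(r_1)$, and $v_l=\xi(r_l)-\xi(r_{l-1})$ for $2\le l\le k+1$;
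- $A_l=\sum_{j=l}^{k+1}\zeta_j(r_j-r_{j-1})$ for $1\le l\le k+1$;
- $a_l=1-\sum_{j=l}^kw_jr_j=A_l+\zeta_lr_{l-1}=A_{l+1}+\zeta_lr_l$ for $1\le l\le k$.

The Crisanti–Sommers entropy [6] of the scheme is
$$\Sigma=\frac12\log A_{k+1}+\frac12\sum_{l=1}^k\frac1{\zeta_l}\log\frac{A_l}{A_{l+1}}.$$

For a function $H$ of independent random elements $\omega_1,\dots,\omega_{k+1}$, define
$$X_{k+1}=H,\qquad X_{l-1}=\frac1{\zeta_l}\log\int e^{\zeta_lX_l}\,d\mathbb P(\omega_l).\tag{2.1}$$
For $U:\mathbb R\to(-\infty,0]$, let $\psi(U)$ be the number $X_0$ obtained when $\omega_l\sim N(0,v_l)$ and $H=U(\omega_1+\dots+\omega_{k+1})$. Put
$$Z_U=\int\exp\Big(\sum_{i=1}^pU(G_i(x))\Big)dx.$$

**Proposition 2.1.** *Let $U\le0$ be smooth, with $U'$ and $U''$ bounded. For every scheme,*
$$\limsup_{n\to\infty}\frac1{n\zeta_1}\log\mathbb E\,Z_U^{\zeta_1}\le\Sigma+\alpha\psi(U).\tag{2.2}$$

The proof occupies Sections 2.2 and 2.3. Take, independently of each other and of $G$, a uniform point $x$ of the sphere, vectors $z_l\sim N(0,I_n)$ for $l\le k$, and vectors $y_l\sim N(0,v_lI_p)$ for $l\le k+1$. Set
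$$\omega_1=(G,z_1,y_1),\qquad \omega_l=(z_l,y_l)\ \ (2\le l\le k),\qquad \omega_{k+1}=(x,y_{k+1}).$$
For $\tau\in[0,1]$ and $b\in\mathbb R^k$, let
$$Y=\sqrt\tau\,G(x)+\sqrt{1-\tau}\sum_{l=1}^{k+1}y_l,\qquad H=\sum_{i=1}^pU(Y_i)+\sqrt n\sum_{l=1}^kb_l\langle z_l,x\rangle,$$
and let $f(\tau,b)=X_0/n$. Then $f(1,0)$ is the quantity estimated in (2.2).

Let $\mathbb Q$ be the probability measure whose density with respect to $\mathbb P$ is
$$\prod_{l=1}^{k+1}e^{\zeta_l(X_l-X_{l-1})}=\exp\Big(H-\sum_{l=1}^kw_lX_l-\zeta_1X_0\Big).$$
The symbols $E_l$, $\operatorname{Var}_l$, $\operatorname{Cov}_l$ refer to $\mathbb Q$ conditioned on $\omega_1,\dots,\omega_l$, and $E=E_0$. Put
$$\lambda=(U'(Y_i))_{i\le p},\qquad \bar x_j=E_jx,\qquad \rho_j=E\|\bar x_j\|^2,\qquad \Lambda_j=\frac1nE\|E_j\lambda\|^2.$$
By Jensen's inequality, $\rho_j\in[0,1]$ and $\Lambda_j\ge0$ are nondecreasing in $j$. Last, $E^{(j)}$ is the expectation over two copies $(x,\lambda)$, $(x',\lambda')$ that share $\omega_1,\dots,\omega_j$ and are conditionally independent given these. We write $R=\langle x,x'\rangle$.

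### 2.2. Properties of the interpolation

The function $H$ grows at most linearly in the Gaussian variables, which justifies all the differentiations and integrations by parts below.

Let $\partial$ be a derivative in a parameter, or in a Gaussian coordinate of $\omega_1,\dots,\omega_l$. By (2.1),
$$\partial X_l=E_l\partial X_{l+1},\qquad \partial^2X_l=E_l\partial^2X_{l+1}+\zeta_{l+1}\operatorname{Var}_l(\partial X_{l+1}).$$
Iterating gives
$$\partial X_l=E_l\partial H,\qquad\text{and}\qquad \partial^2X_l\ge\zeta_1\operatorname{Var}_l(\partial H)\ \text{ if }\partial^2H=0.\tag{2.3}$$
For a standard Gaussian coordinate $g$ of $\omega_l$, integration by parts gives
$$E_{l-1}[g\Phi]=E_{l-1}\Big[\partial_g\Phi+\Phi\Big(\partial_gH-\sum_{j=l}^kw_jE_j\partial_gH\Big)\Big].\tag{2.4}$$
In particular,
$$E_{l-1}\langle z_l,x\rangle=\sqrt n\,b_l(1-T_l),\qquad\text{where } T_l=E_{l-1}\sum_{j=l}^kw_j\|\bar x_j\|^2.\tag{2.5}$$

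**Lemma 2.2.** *We have*
$$\partial_{b_l}f=b_l\Big(1-\sum_{j=l}^kw_j\rho_j\Big),\qquad \partial_\tau f=-\frac1{2n}\sum_{j=1}^kw_jE^{(j)}\big[(\xi(R)-\xi(r_j))\langle\lambda,\lambda'\rangle\big].$$

*Proof.* The first formula follows from (2.3) and (2.5). Put $M=E\sum_i(U''(Y_i)+\lambda_i^2)$. Applying (2.4) to the coefficients of $G$, and to $y_l$, gives
$$E\langle\lambda,G(x)\rangle=\sqrt\tau\Big(\xi(1)M-\sum_{j=1}^kw_jE^{(j)}[\xi(R)\langle\lambda,\lambda'\rangle]\Big),$$
$$E\langle\lambda,y_l\rangle=\sqrt{1-\tau}\,v_l\Big(M-\sum_{j=l}^kw_jE^{(j)}\langle\lambda,\lambda'\rangle\Big).$$
Insert these in $n\,\partial_\tau f=E\langle\lambda,\partial_\tau Y\rangle$ and use $v_1+\dots+v_j=\xi(r_j)$. The terms in $M$ cancel, and the second formula follows for $0<\tau<1$. By continuity it also gives the one-sided derivatives at the endpoints. □

The next lemma is the main step.

**Lemma 2.3.** *Let $\varepsilon>0$. At any point $(\tau,b)$ where $b_l^2\ge\varepsilon$ and $\partial_{b_l}^2f\le2$ for all $l$,*
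$$\sum_{j=1}^kw_jE^{(j)}|R-\rho_j|\le6\sqrt\eta+o(1).$$
*The term $o(1)$ tends to zero as $n\to\infty$, at a rate depending only on $\varepsilon$ and on the scheme.*

*Proof.* Let $j<k$ and $\delta_j=\rho_{j+1}-\rho_j=E\|\bar x_{j+1}-\bar x_j\|^2$.

We first compare $\|\bar x_j\|^2$ with $\rho_j$. By (2.3), $\operatorname{Var}_0\langle z_l,x\rangle\le2/\zeta_1$. So (2.5) gives $\operatorname{Var}_0T_l\le2/(\zeta_1\varepsilon n)$ for all $l$. With $T_{k+1}=0$ we have
$$w_{j+1}E_j\|\bar x_{j+1}\|^2=T_{j+1}-E_jT_{j+2}.$$
Hence $E_j\|\bar x_{j+1}\|^2=\rho_{j+1}+o(1)$ in $L^2(\mathbb Q)$. The variable $E_j\|\bar x_{j+1}\|^2-\|\bar x_j\|^2$ is nonnegative and has mean $\delta_j$. Therefore
$$E\big|\|\bar x_j\|^2-\rho_j\big|\le2\delta_j+o(1).\tag{2.6}$$

We next compare $R$ with $\|\bar x_j\|^2$. Fix $\omega_1,\dots,\omega_j$ and a unit vector $e$, and let $\partial_e$ differentiate in $z_{j+1}$ along $e$. With respect to Lebesgue measure in $z_{j+1}$ and $\mathbb P$ in $y_{j+1}$, the conditional density of $\omega_{j+1}$ is proportional to $\exp\Phi$, where $\Phi=\zeta_{j+1}X_{j+1}-\|z_{j+1}\|^2/2$. Integration by parts gives
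$$E_j\partial_e^2\Phi=-E_j(\partial_e\Phi)^2\le0,$$
that is, $\zeta_{j+1}E_j\partial_e^2X_{j+1}\le1$. On the other hand, (2.3) gives $\partial_e^2X_{j+1}\ge\zeta_1\varepsilon n\operatorname{Var}_{j+1}\langle e,x\rangle$. Thus
$$E_j\operatorname{Cov}_{j+1}(x)\preceq(\zeta_1^2\varepsilon n)^{-1}I.$$
The matrix $C=\operatorname{Cov}_j(x)$ equals $E_j\operatorname{Cov}_{j+1}(x)+\operatorname{Cov}_j(\bar x_{j+1})$. Bounding the norm of the last term by its trace, we get $E\|C\|_{\rm op}\le\delta_j+o(1)$. Since $\|\bar x_j\|^2+\operatorname{tr}C=1$,
$$E^{(j)}(R-\|\bar x_j\|^2)^2=E\big[2\bar x_j^TC\bar x_j+\operatorname{tr}C^2\big]\le2\delta_j+o(1).\tag{2.7}$$

By (2.6) and (2.7), $E^{(j)}|R-\rho_j|\le4\sqrt{\delta_j}+o(1)$. As $\sum_j\delta_j\le1$ and $\sum_jw_j^2\le\eta$, the terms $j<k$ contribute at most $4\sqrt\eta+o(1)$. The term $j=k$ contributes at most $2\eta$. □

Let $\varphi(b)$ be the value of $f$ when $U=0$, and let $\Theta(t)=t-1-\log t\ge0$.

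**Lemma 2.4.** *For all $b$, with $\mu=1/A_1+\sum_l\zeta_lb_l^2$,*
$$\varphi(b)-\frac12\sum_{l=1}^ka_lb_l^2\le\Sigma-\frac{1-\zeta_k}{2\zeta_k}\Theta(\mu A_{k+1})+\frac{\log_+\mu}{n}.$$

*Proof.* Comparing a sum with an integral gives $\prod_{i=0}^{j-1}\frac{\mu}{1+2i/n}\le\max(1,\mu)\,e^{n\Theta(\mu)/2}$ for every $j$. Hence
$$\int e^{\sqrt n\langle h,x\rangle}dx=\sum_{j\ge0}\frac{(\|h\|^2/2)^j}{j!\prod_{i=0}^{j-1}(1+2i/n)}\le\max(1,\mu)\exp\Big(\frac{\|h\|^2}{2\mu}+\frac n2\Theta(\mu)\Big).$$
Put $\mu_1=1/A_1$ and $\mu_{l+1}=\mu_l+\zeta_lb_l^2$, so that $\mu_{k+1}=\mu$. Take $h=\sum_lb_lz_l$. The remaining integrals in (2.1) are Gaussian, and give
$$2\varphi(b)\le\Theta(\mu)+\sum_{l=1}^k\frac1{\zeta_l}\log\frac{\mu_{l+1}}{\mu_l}+\frac2n\log_+\mu.$$
The two expressions of $a_l$ in terms of $A_l$ and $A_{l+1}$ give
$$\sum_{l=1}^ka_lb_l^2=\mu-\frac{A_1\mu_1}{\zeta_1}+\sum_{l=2}^{k+1}\Big(\frac1{\zeta_{l-1}}-\frac1{\zeta_l}\Big)A_l\mu_l.$$
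Subtracting, and using $A_1\mu_1=1$, we obtain
$$2\varphi(b)-\sum_la_lb_l^2\le2\Sigma-\sum_{l=2}^{k+1}\Big(\frac1{\zeta_{l-1}}-\frac1{\zeta_l}\Big)\Theta(A_l\mu_l)+\frac2n\log_+\mu.$$
It remains to drop the terms $l\le k$ of the last sum. □

### 2.3. Proof of Proposition 2.1

Insert a new exponent between $\zeta_l$ and $\zeta_{l+1}$, and give it the value $r_l$. This changes none of $\zeta_1$, $\Sigma$ and $\psi(U)$. So we may take $\eta$ as small as we wish.

Let $L>0$ bound $|U'|$, and put $K=4\alpha L^2\xi'(1)\sqrt\eta$. On $[0,1]\times(0,\infty)^k$ consider the barrier function
$$\Gamma(\tau,b)=f(\tau,b)-\frac12\sum_la_lb_l^2+\varepsilon\sum_l\log b_l-K\tau.$$
Since $U\le0$, we have $f\le\varphi$. By Lemma 2.4, $\Gamma$ tends to $-\infty$, uniformly in $\tau$, when $\|b\|\to\infty$ or some $b_l\to0$. Thus $\Gamma$ has a maximizer $(\tau,b)$.

At this point, the conditions $\partial_{b_l}\Gamma=0$ read
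$$\sum_{j=l}^kw_j(\rho_j-r_j)=\frac{\varepsilon}{b_l^2}>0,\qquad1\le l\le k.\tag{2.8}$$
The left side is at most 1, so $b_l^2\ge\varepsilon$. The second-order conditions give $\partial_{b_l}^2f\le a_l+\varepsilon/b_l^2\le2$. So Lemma 2.3 applies. Since $|\langle\lambda,\lambda'\rangle|\le pL^2$ and $|\xi'|\le\xi'(1)$ on $[-1,1]$, Lemma 2.2 gives
$$\partial_\tau f\le-\frac12\sum_jw_j(\xi(\rho_j)-\xi(r_j))\Lambda_j+\frac34K+o(1).$$

The numbers $c_j=\xi'(r_j)\Lambda_j$, $j\geq1$, are nonnegative and nondecreasing. Put $c_0=0$. By the convexity of $\xi$ on $[0,1]$ and (2.8), the sum above is at least
$$\sum_jw_j(\rho_j-r_j)c_j=\sum_l(c_l-c_{l-1})\sum_{j\ge l}w_j(\rho_j-r_j)\ge0.$$
For large $n$ we thus have $\partial_\tau\Gamma<0$ at the maximizer. This forces $\tau=0$.

By independence, $f(0,b)=\varphi(b)+(p/n)\psi(U)$. For small $\varepsilon$ and large $n$, Lemma 2.4 then gives
$$\max\Gamma\le\Sigma+\frac pn\psi(U)+C\Big(\varepsilon+\frac1n\Big),$$
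where $C$ depends only on the scheme. On the other hand, $f(1,\cdot)$ is even, and it is convex by (2.3). So $f(1,b)\ge f(1,0)$, and taking all $b_l=\varepsilon$ gives
$$\max\Gamma\ge f(1,0)-k\varepsilon^2/2+k\varepsilon\log\varepsilon-K.$$
Let $n\to\infty$, then $\varepsilon\to0$, then $\eta\to0$. □

### 2.4. Proof of Theorem 1.3

Let $\beta>0$ and $U(y)=-\beta y^2/2$. The functions $-\beta L^2(\sqrt{1+y^2/L^2}-1)$ satisfy the assumptions of Proposition 2.1, lie above $U$, and tend to $U$ as $L\to\infty$. By dominated convergence in (2.1), inequality (2.2) holds for $U$. Gaussian integration gives
$$\psi(U)=-\frac12\sum_{l=1}^{k+1}\frac1{\zeta_l}\log\frac{B_l}{B_{l+1}},\qquad B_l=\frac1\beta+\sum_{j=l}^{k+1}\zeta_jv_j.$$

Let $\mathcal E$ be the left side of (1.2). Integrating over a cap of radius $1/\beta$ around a minimizer, and using (D), we get
$$n^{-1}\log Z_U\ge-\beta\mathcal E/2-\log\beta-C$$
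for $\beta\ge1$, with $C$ independent of $\beta$. By (2.2) and Markov's inequality, with high probability,
$$\mathcal E\ge-\frac2\beta\big(\Sigma+\alpha\psi(U)+\log\beta+C+1\big).\tag{2.9}$$

Suppose first that $-A'$ takes the values $0<\gamma_1<\dots<\gamma_k$ on the intervals of a partition $0=q_0<\dots<q_k=1$. For large $\beta$ choose the scheme
$$\zeta_l=\gamma_l/\beta\ \ (l\le k),\qquad r_l=q_l\ \ (l<k),\qquad r_k=1-A(1)/\beta.$$
As $\beta\to\infty$, we have $\beta A_l\to A(q_{l-1})$ for $1\le l\le k+1$. Likewise $\beta B_l\to B(q_{l-1})$ for $2\le l\le k+1$, while $\beta B_1\to B(0)+\gamma_1\xi(0)$. So the right side of (2.9) tends to
$$\frac\alpha{\gamma_1}\log\Big(1+\frac{\gamma_1\xi(0)}{B(0)}\Big)+\int_0^1\Big(\frac{\alpha\xi'}B-\frac1A\Big).$$
In general, $-A'$ is bounded, nonnegative and nondecreasing. It is therefore an $L^1$ limit of such step functions with $\gamma_1\to0$. Keeping $A(1)$ fixed and passing to the limit gives (1.2). □

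## 3. Computation of the distance

By rotation invariance we take $u=(1,0,\dots,0)$. Since $S$ is a symmetric cone,
$$\operatorname{dist}(u,S)^2=1-\max\{x_0^2\mid x\in S,\ \|x\|=1\},\tag{3.1}$$
with the convention $\max\emptyset=0$. Put $\chi(t)=t^d$. For $0<s<1$, the *slice* $G^s(v)=F(\sqrt s,\sqrt{1-s}\,v)$ is a system as in Theorem 1.3, with covariance function
$$\xi_s(r)=\chi(t),\qquad t=s+(1-s)r.$$

### 3.1. Choice of the concave function

In this subsection $d/(2d-1)<\alpha<1$. For $\theta\in[\theta_0,1]$ we write:

- $y=\alpha\theta^2$ and $\Delta=1-y\theta$;
- $N=d-2+(2d-1)y$;
- $W=2(d-1)\Delta-N(1-\theta)=d-(2d-1)y+(d-2+y)\theta$;
- $\kappa=N/(2\Delta)$ and $\nu=W/(2\Delta)=d-1-\kappa(1-\theta)$.

We have $1/2<d/(2d-1)\le y<\theta^2$, and
$$W=(d-1)(1-2y+\theta)+(1-y)(1-\theta)>0.\tag{3.2}$$
Put $t_0=(2d-1)s_*/(2d-2)$. Formula (1.1) says that the solution of
$$t\theta'=\nu\theta,\qquad\theta(t_0)=\theta_0,$$
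reaches $\theta=1$ at $t=1$. On $[t_0,1]$ define $A$ and $B$ by
$$tA'=-\kappa A,\qquad A(t_0)=1,\qquad B=\chi'A/\theta.$$
Extend $A$ and $B$ continuously by constants to $[0,t_0]$, and let $P(t)=\int_0^t\chi'/B^2$.

**Proposition 3.1.** *We have*
$$B(t)=\chi'(1)A(1)-\int_t^1A'\chi',\qquad \int_{s_*}^1\frac1A=\alpha\int_0^1\frac{\chi'}B,\tag{3.3}$$
$$\frac1{A^2}=\alpha\chi''P+\frac{\alpha\chi'^2}{B^2}\quad\text{on }[t_0,1].\tag{3.4}$$
*Moreover $1-s_*>\alpha/d$.*

*Proof.* On $[t_0,1]$ we have $tB'/B=d-1-\kappa-\nu=-\kappa\theta$, so $B'=\chi'A'$. As $\theta(1)=1$, the first identity of (3.3) follows.

Put $\tilde P=(1-y)/(\alpha\chi''A^2)$. Then
$$(1-y)\,t\tilde P'/\tilde P=-2y\nu+(1-y)(2\kappa-d+2)=(d-1)y,$$
which gives $\tilde P'=\theta^2/(\chi'A^2)=P'$. At $t_0$ we have $y=d/(2d-1)$, hence $\tilde P=\chi/B^2=P$. So $P=\tilde P$ on $[t_0,1]$, and this is (3.4).

Let $\ell(t)=\int_{s_*}^tA^{-2}$. Both $\ell$ and $\alpha\chi'P$ equal $t_0/(2d-1)$ at $t_0$. By (3.4) they agree on $[t_0,1]$, which is the support of $A'$. Integrating by parts,
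$$\int_{s_*}^1A\ell'=A(1)\ell(1)-\int_{t_0}^1A'\ell=\alpha\Big(B(1)P(1)-\int_{t_0}^1B'P\Big)=\alpha\int_0^1BP'.$$
This is the second identity of (3.3).

The same computation, applied to $1-s_*=\int_{s_*}^1A^2\ell'$ and $1=\int_0^1B^2P'$, gives
$$d(1-s_*)-\alpha=2\int_{t_0}^1(d\cdot A-B)(-A')\,\ell.$$
This is positive, because $d\cdot A(t)-B(t)=\int_t^1(-A')(d-\chi')>0$ for $t<1$. □

The next statement is the only place where the degree and $\alpha$ are further restricted.

**Proposition 3.2.** *Under (H), the function $A$ is concave on $[0,1]$.*

*Proof.* It suffices to show that $\gamma=-A'=\kappa A/t$ is nondecreasing on $[t_0,1]$. Put $h=1/(d-1)$ and $c=2(2d-1)y/N=2-2(d-2)/N$. Since $N\ge2(d-1)$, we have $1+h\le c\le2$. Differentiation gives
$$\frac{t\gamma'}\gamma=\nu\Big(c+\frac{3y\theta}\Delta\Big)-\kappa-1=\frac{K}{2\Delta^2},\qquad K=W(c\Delta+3y\theta)-N\Delta-2\Delta^2.$$
We must prove that $K\ge0$.

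*(i) The case $d\in\{2,3\}$.* Regard $y$ as fixed and $\theta\in[\sqrt y,1]$ as a free variable. Both $W$ and $c\Delta+3y\theta=c+(3-c)y\theta$ are positive and increasing in $\theta$, while $\Delta$ is positive and decreasing. So $K$ is increasing, and we may assume $y=\theta^2$. For $d=2$ we then find
$$K=(1-\theta)^3(\theta^3+3\theta^2+6\theta+2)\ge0.$$
For $d=3$ we find
$$NK=(1-\theta)^3(5\theta^5+15\theta^4+24\theta^3-8\theta^2-9\theta-3).$$
Here $\theta^2=y\ge3/5$. So $15\theta^4\ge8\theta^2$ and $24\theta^3\ge14\theta\ge9\theta+3$, which gives $K\ge0$.

*(ii) The case $\alpha\le(2+\sqrt3)/4$.* Use (3.2), the identity $hN=1+2y-h(1-y)$, and $c\ge1+h$. Dropping a nonnegative term in $h^2$, we get $hK\ge K_1+hK_2$, where
$$K_1=(1-2y+\theta)(1+2y\theta)-(1+2y)\Delta,$$
$$K_2=y(1-\theta)\,[\theta(3-2y)-1]+\Delta\,[1-y(3-2\theta)].$$
The first bracket is at least $(2y-1)(1-y)\ge0$, since $\theta\ge y$. The second is at least $1-\theta^2(3-2\theta)\ge0$. So $K_2\ge0$.

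With $y=\alpha\theta^2$,
$$K_1/\theta=1-4\alpha\theta+3\alpha\theta^2+2\alpha\theta^3-2\alpha^2\theta^4.$$
The derivative of this polynomial is at least $2\alpha(1-\theta)(4\theta^2+\theta-2)$, which is nonnegative on $[2^{-1/2},1]$. It thus suffices to check the point $\theta_1=(2\alpha)^{-1/2}\le\theta_0$. There $K_1=\theta_1^2+2\theta_1-2$, and this is nonnegative exactly when $\alpha\le(2+\sqrt3)/4$. □

### 3.2. Exclusion of closer points

**Proposition 3.3.** *Assume (H) and let $\varepsilon>0$. With high probability, $S$ contains no unit vector with $x_0^2\ge s_*+\varepsilon$.*

*Proof.* If $\alpha>d/(2d-1)$, take $A$ and $B$ as above. Otherwise take $A=1$ and $B=d$. In both cases $A$ is positive, Lipschitz, concave and nonincreasing, and (3.3) holds.

Fix $s\in(s_*,1)$ and $M>0$. Apply Theorem 1.3 to $G^s$ with the function $r\mapsto MA(t)/(1-s)$. The function associated with it in that theorem is $1+MB(t)$. As $M\to\infty$, $M$ times the functional in (1.2) tends to
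$$\frac{\alpha\chi(s)}{B(s)}+\int_s^1\Big(\frac{\alpha\chi'}B-\frac1A\Big)\ \ge\ \alpha\int_0^1\frac{\chi'}B-\int_s^1\frac1A\ =\ \int_{s_*}^s\frac1A\ >\ 0.$$
The first inequality holds because $B$ is nonincreasing.

So there is $c(s)>0$ such that, with high probability, $\|F(x)\|\ge c(s)\sqrt n$ for all unit $x$ with $x_0^2=s$. For $s=1$ this is the law of large numbers. By (D), each of these estimates extends, with $c(s)/2$, to a neighborhood of $s$ that does not depend on $n$. Finitely many such neighborhoods cover $[s_*+\varepsilon,1]$. □

### 3.3. An approximate solution

We quote [11, Theorem 1] in our normalization, in which $e$ is $2\alpha$ times the energy $u$ of that paper.

**Theorem 3.4** (Montanari–Subag). *Let $G$ be as in Theorem 1.3, with $\xi(0)>0$ and $\deg\xi\ge2$. Let $q>0$ minimize $\xi(r)\xi'(r)/r$, and put*
$$e_0(r)=\Big(\sqrt{\alpha\xi(r)}-\sqrt{r\xi'(r)}\Big)_+^2.$$
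*If $q\ge1$, let $e_{\rm alg}=e_0(1)$. If $q<1$ and $e_0(q)>0$, let $e_{\rm alg}=e(1)$, where $e$ is the unique solution of*
$$e(q)=e_0(q),\qquad e'=\sup_{g>0}\Big\{-\frac1g+\frac{\alpha\xi'}{1+g\xi'}-g\,e\,\xi''\Big\}.\tag{3.5}$$
*For every fixed $\varepsilon>0$, a polynomial-time algorithm returns with high probability a unit vector $v$ such that $\|G(v)\|^2/n\le e_{\rm alg}+\varepsilon$.*

**Proposition 3.5.** *For $0<\alpha<1$ and $\xi=\xi_{s_*}$, we have $e_{\rm alg}=0$.*

*Proof.* In the variable $t$, the point $q$ minimizes $t^{2d-1}/(t-s_*)$. So it is $t_0=(2d-1)s_*/(2d-2)$. If $\alpha\le d/(2d-1)$, then $t_0\ge1$ and $e_0(1)=(\sqrt\alpha-\sqrt{d(1-s_*)})_+^2=0$.

Otherwise $t_0<1$, and $e_0(q)=\alpha\chi(t_0)(1-\theta_0)^2>0$. After rescaling $g$, equation (3.5) keeps its form in the variable $t$, with $\chi$ in place of $\xi$. Put
$$V=B-\chi'A=(1-\theta)B,\qquad e=\alpha PV^2.$$
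This function has the required initial value, and $e(1)=0$. We check that it solves the equation for $t<1$.

The $g$-derivative of the expression in braces, multiplied by $g^2$, is decreasing in $g$. By (3.4) it vanishes at $g=A/V$. So the supremum equals
$$-\frac VA+\frac{\alpha\chi'V}B-\alpha\chi''PAV=\frac{\alpha\chi'V^2}{B^2}-2\alpha\chi''PAV,$$
where we used (3.4) again. Since $P'=\chi'/B^2$ and $V'=-\chi''A$, the right side is $e'$. □

### 3.4. Convergence to a point of $S$

A small residual does not by itself place a point near $S$, since the Jacobian may be ill-conditioned. We use second-order steps, as in [12]. Write $\bar F=F/\sqrt n$.

**Lemma 3.6.** *Let $0<\alpha<1$. There is $c>0$ such that, with high probability, for all unit vectors $x\in\mathbb R^{n+1}$ and $\lambda\in\mathbb R^p$, some unit vector $v$ satisfies*
$$D\bar F(x)v=0,\qquad\langle\lambda,D^2\bar F(x)[v,v]\rangle\le-c.$$

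*Proof.* Fix a pair $(\hat x,\hat\lambda)$ and restrict all derivatives to $\hat x^\perp$. Then $J=D\bar F(\hat x)$ is a $p\times n$ matrix with independent $N(0,d/n)$ entries. The form $Q=\langle\hat\lambda,D^2\bar F(\hat x)\rangle$ is an independent GOE matrix with off-diagonal variance $d(d-1)/n$. Given $J$, its restriction to $\ker J$ is a GOE matrix of size $n-p$.

By the usual singular value estimate and the semicircle law, there is $c_0>0$ such that, with high probability, the $p$ singular values of $J$ exceed $2c_0$, and $Q|_{\ker J}$ has at least $2c_0n$ eigenvalues below $-2c_0$. By the Hoffman–Wielandt and Mirsky inequalities, moving $c_0n$ of these values by $c_0$ takes a perturbation of Frobenius norm at least $c_0^{3/2}\sqrt n$. Gaussian isoperimetry therefore gives, with probability at least $1-e^{-c_1n^2}$:

- fewer than $c_0n$ singular values of $J$ are below $c_0$;
- $Q(v)\le-c_0\|v\|^2$ on a subspace $\mathcal V\subset\ker J$ of dimension at least $c_0n$.

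With high probability this holds at all the $e^{O(n\log n)}$ points of a $1/n$-net of pairs, and (D) holds as well.

Let $(x,\lambda)$ be within $1/n$ of the net point $(\hat x,\hat\lambda)$, and let $J'=D\bar F(x)|_{\hat x^\perp}$. Then $\|J'-J\|=O(1/n)$. Let $\Pi$ project onto the left singular vectors of $J$ with singular value at least $c_0$. On the range of $\Pi$, the map $\Pi J'$ has a right inverse $T$ of norm at most $2/c_0$.

The map $v\mapsto v-T\Pi J'v$ sends $\mathcal V$ into $\ker\Pi J'$ and moves each vector by $O(\|v\|/n)$. As $\operatorname{rank}(I-\Pi)<\dim\mathcal V$, its image contains a unit vector of $\ker J'$. By (D), this vector satisfies the claim with $c=c_0/2$ for large $n$. □

**Proposition 3.7.** *Let $0<\alpha<1$. There are $C,\delta>0$ such that, with high probability, the following holds. From every unit vector $x$ with $\|\bar F(x)\|\le\delta$, an iteration with polynomial cost per step converges to a point of $S$ within $C\|\bar F(x)\|^{1/2}$ of $x$. The convergence is geometric, at a rate independent of $n$.*

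*Proof.* By homogeneity, Lemma 3.6 holds for $1/2\le\|x\|\le3/2$ with a smaller $c$. Let $r=\|\bar F(x)\|\in(0,1]$ and $\lambda=\bar F(x)/r$. Find a unit vector $v\in\ker D\bar F(x)$ with $\langle\lambda,D^2\bar F(x)[v,v]\rangle\le-c/2$. This only requires diagonalizing a quadratic form by congruence.

Put $x^+=x+\sqrt{ar}\,v$. By Taylor's formula and (D), for a small enough constant $a>0$,
$$\|\bar F(x^+)\|^2\le r^2\big(1-ca+O(a^{3/2})\big)\le(1-ca/2)\,r^2.$$
So the residuals and the step lengths decrease geometrically, and the total length of the steps is $O(\sqrt r)$. For small $\delta$ the iterates stay in the shell $1/2\le\|x\|\le3/2$. □

*Proof of Theorems 1.1 and 1.2.* Let $\varepsilon>0$. By (3.1) and Proposition 3.3, $\operatorname{dist}(u,S)^2\ge1-s_*-\varepsilon/2$ with high probability.

Theorem 3.4 and Proposition 3.5 give a unit vector $x$ with $x_0=\sqrt{s_*}$ and $\|\bar F(x)\|$ below any prescribed constant. Run the iteration of Proposition 3.7 from $x$, and multiply the iterates by $\sqrt{s_*}$. Since $\|\sqrt{s_*}\,x-u\|^2=1-s_*$, the limit $x^*\in S$ satisfies $\|x^*-u\|^2\le1-s_*+\varepsilon/2$ if the prescribed constant is small enough.

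These two estimates prove Theorem 1.2 and the limit in Theorem 1.1. The strict inequality is in Proposition 3.1. □

## 4. Quadratic case

We now compare the distance with the dual bound. Let $d=2$. Then $F_i(x)=x^TM_ix$, where the $M_i$ are standard Gaussian vectors of the space of symmetric matrices with the Frobenius norm.

**Proposition 4.1.** *Let $6-4\sqrt2<\alpha<1$ and $c=1+\sqrt{\alpha/2}$. Then, in probability,*
$$\operatorname{dist}(u,S)^2-m(u)\longrightarrow2\big(c-\sqrt{c^2-1}\big)-s_*>0.$$

*Proof.* Let $\mathcal L=\{X\mid\langle M_i,X\rangle=0,\ 1\le i\le p\}$, and let $\sigma$ be the maximum of $X_{00}$ over the positive semidefinite $X\in\mathcal L$ of trace one. By Theorem 1.1, $\sigma$ is well defined and positive with high probability.

We first show that $m(u)=1-\sigma$. Given an optimal $X$, there is a random vector $x$ with $x_0=\sigma$ and $\mathbb Exx^T=\sigma X$. Averaging the Lagrangian over $x$ gives $m(u)\le1-\sigma$. Conversely, let $s>\sigma$. The minimax theorem gives $\lambda$ with $I+\sum_i\lambda_iM_i\succeq uu^T/s$, and hence $m(u)\ge\min_{x_0}(x_0^2/s-2x_0+1)=1-s$.

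For $0<s<1$, we have $\sigma\ge s$ exactly when $\mathcal L$ contains a nonzero point of the convex cone $\mathcal C_s=\{X\succeq0\mid X_{00}\ge s\operatorname{tr}X\}$. Let
$$\Omega_s=\max\{\langle M_1,X\rangle\mid X\in\mathcal C_s,\ \|X\|_F\le1\}.$$
Suppose that $\mathbb E\Omega_s^2/n$ has a limit. By the kinematic bound [1, Theorem 7.1], such a point exists with high probability if the limit exceeds $\alpha$. With high probability it does not exist if the limit is below $\alpha$.

Up to scaling, a nonzero element of $\mathcal C_s$ is $X=xx^T+Y$, where $x_0=1$, $Y\succeq0$ acts on $u^\perp$, and $\operatorname{tr}Y\le1/s-t$ with $t=\|x\|^2$. By the ground state formula for the spherical two-spin model with a field [3], the maximum of $x^TM_1x/\sqrt n$ for given $t$ tends to $\sqrt{2t(t-1)}$. The convergence is uniform on $[1,1/s]$ by equicontinuity. Moreover,
$$\|X\|_F\ge t,\qquad\langle M_1,Y\rangle\le(1+o(1))\sqrt{2n}\,(1/s-t).$$
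Both inequalities become asymptotic equalities if $Y$ has trace $1/s-t$ and is spread evenly over the top $\lfloor\sqrt n\rfloor$ eigenvectors of $M_1|_{u^\perp}$. Therefore
$$\frac{\Omega_s}{\sqrt n}\longrightarrow\sqrt2\max_{1\le t\le1/s}\frac{\sqrt{t(t-1)}+1/s-t}{t}$$
in probability, and in $L^2$ by Gaussian concentration.

The difference between this limit and $\sqrt\alpha$ has the sign of $1/s-\min_{[1,1/s]}g$, where $g(t)=ct-\sqrt{t(t-1)}$. On $[1,\infty)$, the strictly convex function $g$ has minimum $g_*=(c+\sqrt{c^2-1})/2$, attained at $t_1=g_*/\sqrt{c^2-1}$. Our assumption means $c>\sqrt2$, so $t_1<g_*$. It follows that
$$\sigma\to1/g_*=2\big(c-\sqrt{c^2-1}\big).$$

Finally, $t_2=1/(1-\alpha/2)$ satisfies $g(t_2)=t_2$. So $t_2\ne t_1$ and $g_*<t_2$. Hence $1/g_*>1-\alpha/2\ge s_*$, and Theorem 1.1 completes the proof. □

Numerical evaluation of the formulae gives the following limits.

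| $\alpha$ | $m(u)$ | comparison bound $\alpha/2$ | $\operatorname{dist}(u,S)^2$ |
|---|---|---|---|
| $0.5$ | 0.236 | 0.250 | 0.250 |
| $2/3$ | 0.285 | 0.333 | 0.333 |
| $0.8$ | 0.316 | 0.400 | 0.401 |
| $0.9$ | 0.335 | 0.450 | 0.457 |
| $\uparrow1$ | 0.353 | 0.500 | 0.540 |

## 5. Conclusion

For random quadratic systems with $6-4\sqrt2<\alpha<1$, the dual bound loses a fixed proportion of the squared distance, about a third when $\alpha$ is close to 1. The distance nevertheless has an explicit limit, and it is reached up to any fixed error in polynomial time. The same holds for cubic systems with any $\alpha<1$, and in every degree for $\alpha\le(2+\sqrt3)/4$.

Three points remain open.

1. For $d\ge4$ and $(2+\sqrt3)/4<\alpha<1$, the upper bound $1-s_*$ still holds. Our matching lower bound needs the concavity of $A$, which can fail there.
2. For square quadratic or cubic systems, discarding equations gives the lower bound $\lim_{\alpha\uparrow1}(1-s_*)$. We have not shown that an exact zero attains it.
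3. Our lower bound holds with high probability over the system. Unlike a Lagrange multiplier, it is not a certificate that can be checked on a given instance.
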